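# MIP Models for Connected Facility Location: A Short Proof and a Correction of the Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gollowitzer and Ljubić gave a hierarchy of twelve mixed integer programming (MIP) models for the rooted connected facility location problem (ConFL). We determine the order of these models by LP value on undirected instances with nonnegative costs. The proof uses the supply–demand form of the max-flow min-cut theorem, one uncrossing step, one longest-path argument and three small core graphs. No LP has to be solved by computer.

The hierarchy cannot be proved exactly as stated, because one of its relations is false. The common flow model for customers does not dominate the one for facilities: on an instance with nine core nodes, the first has LP value at most 50/3 and the second at least 17. The two models are incomparable. We prove all other relations between LP values, including every strictness and incomparability claim.

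**Keywords:** Facility Location, Steiner Trees, LP-relaxations, Common Flows.

## 1 Preliminary Discussion

In a telecommunication access network, customers are attached to cabinets, and the cabinets in use must be linked to a central office. ConFL asks for the cheapest such network. Connectivity can be enforced by cuts, by flows or by sub-tour elimination, and it can be required of the facilities or of the customers. The main theoretical result of Gollowitzer and Ljubić [5] ranks the resulting LP-relaxations (Lemmas 5–10 and Figure 5 there). Our references to statements and equations of [5], and our comments on them, concern the preprint of September 24, 2009.

We give a short proof of this ranking, with two qualifications.

- Lemma 8b of [5] asserts that $CF_R$ dominates $CF_F$. We disprove it and show that the two models are incomparable.
- Section 4 of [5] sets out to compare optimal LP values, but writes several results as inclusions between polytopes. Some of these inclusions fail literally, for the harmless reason that a feasible point may contain unused capacity. We prove the statements about LP values. Observation 1 records which inclusions also hold literally.

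### 1.1 Problem Definition

**Definition 1 (rooted ConFL).** An instance consists of a simple undirected graph whose nodes are partitioned into *core nodes* $S$ and *customers* $R\neq\emptyset$, a set of *facilities* $F\subseteq S$, and a root $r\in F$. Each edge joins two core nodes, or a facility and a customer. Edges have costs $c_e\ge0$ and facilities have opening costs $f_i\ge 0$. The task is to open a set of facilities containing $r$, to connect them by a tree in the core, and to assign each customer to an adjacent open facility, at minimum total cost.

Section 2 reviews the work on which we draw, and Section 3 states the models. Section 4 contains the examples, the proofs and the resulting hierarchy (Theorem 1).

## 2 Literature Review

**Models for ConFL.** The two cut models go back to Gupta et al. [6] and Ljubić [10]. Common flows were introduced for Steiner trees by Polzin and Daneshmand [14], and lifted Miller-Tucker-Zemlin constraints by Desrochers and Laporte [2]. Facets of the ConFL polytope are studied in [9].

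The only earlier proof of the hierarchy that we know is the one in [5]. It imports the comparison of the flow models from [14] and the equivalence of cuts and sub-tour constraints from [12]. Its separations rest on a table of forty LP values for five instances, given without certificates. We replace both the imported results and the table by direct arguments.

**Cuts and in-degrees.** Goemans and Myung [4] proved that the bidirected cut relaxation for Steiner trees is equivalent to node-weighted undirected relaxations. Our Lemmas 4 and 5 adapt their approach through minimal solutions to fractional demands. Lemma 4 is also a form of Lovász's theorem on flames [11], whose fractional version is due to Joó [8]. The re-orientation in Lemma 5 is the standard flow argument for Hakimi's orientation theorem [7]. We claim no novelty for these ideas.

**Level variables.** Eliminating level variables along cycles is classical [13] and is also used in [5]. Velednitsky [15] gave a short proof for the traveling salesman problem by taking path lengths as levels, and we do the same. Here we must also ensure that the root has the lowest level, a condition that the proof in [5] does not address. One estimate handles both the cycles and the root.

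**Examples.** Example 1 merges Examples 1 and 2 of [5]. The core of Example 3 is a three-terminal variant of the butterfly network, familiar from network coding [1] and from gap examples for Steiner trees. We know of no earlier counterexample to Lemma 8b of [5].

## 3 Formulations for ConFL

### 3.1 Directed Graphs and Notation

Each core edge becomes two opposite arcs of the same cost, and each assignment edge becomes an arc towards its customer. Let $A$ be the set of all arcs, $A_S$ the set of core arcs, and $A(U)$ the set of arcs with both ends in $U$. A variable of a non-existent arc is read as zero. We write $y(B)=\sum_{e\in B}y_e$, and $\delta^-(U)$, $\delta^+(U)$ for the arcs entering and leaving $U$.

We state only the LP-relaxations. Each minimizes $c^\top x+f^\top z$ over $x\in[0,1]^A$ and $z\in[0,1]^F$ with $z_r=1$. Every model except $SA$ contains

$$x_{ik}\le z_i\qquad (i\in F,\ k\in R),\tag{1}$$

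and every model except $SCF_R$, $MCF_R$, $CF_R$ and $SA$ contains

$$x(\delta^-(k))=1\qquad(k\in R).\tag{2}$$

Put $n=|S|$ and $F'=F\setminus\{r\}$. A *cut set* is a nonempty subset of $S\setminus\{r\}$. For $U\subseteq S$ let $d(U)=x(\delta^-(U))$, and let $d(v)=d(\{v\})$. Counting arcs gives

$$x(A(U))=\sum_{v\in U}d(v)-d(U),\qquad d(U\cap W)+d(U\cup W)\le d(U)+d(W).\tag{3}$$

The net inflow of an arc vector $g$ at $v$ is $\partial g(v)=g(\delta^-(v))-g(\delta^+(v))$. A *flow* is a nonnegative arc vector. It *delivers* given amounts to given nodes if these amounts are its net inflows there, and its net inflow is zero at every other node except $r$.

### 3.2 Cut-Based Formulations

The models $CUT_F$ and $CUT_R$ require, respectively, for every cut set $U$,

$$d(U)\ge z_i\qquad(i\in U\cap F),\tag{4}$$

$$d(U)\ge \sum_{i\in U\cap F}x_{ik}\qquad(k\in R).\tag{5}$$

The Steiner arborescence model $SA$ is stated in Section 4.1.

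### 3.3 Flow-Based Formulations

- $SCF_F$: a flow $g\le(|F|-1)x$ on $A_S$ delivers $z_i$ to every $i\in F'$.
- $MCF_F$: for each $i\in F'$, a flow $g^i\le x$ on $A_S$ delivers $z_i$ to $i$.
- $SCF_R$: a flow $h\le|R|x$ on $A$ delivers one unit to every customer.
- $SCF_R^+$: the model $SCF_R$ together with (2).
- $MCF_R$: for each $k\in R$, a flow $h^k\le x$ on $A$ delivers one unit to $k$.

Customers have no outgoing arcs, so $h^k$ vanishes on the arcs into customers other than $k$.

The model $CF_F$ extends $MCF_F$. For any two distinct $i,j\in F'$ it requires a *common flow* $\bar g$ on $A_S$ with

$$\begin{gathered}0\le\bar g\le\min(g^i,g^j),\qquad g^i+g^j-\bar g\le x,\\ \partial\bar g(v)\ge0\quad(v\in S\setminus\{r\}),\qquad-\partial\bar g(r)\le\min(z_i,z_j).\end{gathered}\tag{6}$$

The model $CF_R$ extends $MCF_R$ in the same way. For any two distinct customers $k,l$ it imposes (6) on the core parts of $h^k$ and $h^l$, with $1$ in place of $\min(z_i,z_j)$. The common flow variables that [5] also places on assignment arcs are necessarily zero, so we omit them.

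### 3.4 Formulations Based on Sub-tour Elimination

The model $MTZ$ has levels $u\in\mathbb R^S_{\ge0}$ with $u_r=0$, and requires

$$x_{jk}\le d(j)-x_{kj}\qquad(jk\in A,\ j\ne r),\tag{7}$$

$$n\,x_{ij}+(n-2)x_{ji}+u_i\le u_j+n-1\qquad(ij\in A_S).\tag{8}$$

The model $GSEC$ has node variables $w\in[0,1]^S$ with $w_i\ge z_i$ for $i\in F$, and requires

$$x(A(U))\le w(U)-w_k\quad(k\in U\subseteq S),\qquad x(A_S)=w(S)-w_r.\tag{9}$$

We have corrected three evident misprints of [5]. In its equation (9) the supply of the root excludes $z_r$, in its equation (11) the inflow is summed over $A$, and in its equation (30) the sum is over $A_S$.

## 4 Polyhedral Comparison

Let $\upsilon(M)$ be the LP value of model $M$, taken as $+\infty$ if the LP is infeasible. We write $M\preceq N$ if $\upsilon(M)\le\upsilon(N)$ on every instance of Definition 1. We write $M\equiv N$ if also $N\preceq M$, and $M\prec N$ if not.

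We begin with the separating instances. Unspecified costs are zero. In the solutions we exhibit, $z_r=1$ and unspecified variables are zero.

**Example 1.** The facilities $1,\dots,m$, where $m\ge3$, form a cycle. The root is joined to facility $1$ by an edge of cost $1$. A single customer $k$ is adjacent to $1,\dots,m$.

**Example 2.** The core is the path $1-r-2$, and all three nodes are facilities. Customer $k_1$ is adjacent only to $1$. Customers $k_2$ and $k_3$ are adjacent only to $2$. The costs are $c_{r1}=f_1=1$.

**Example 3.** The core nodes are $r,s,t,a_1,a_2,a_3,1,2,3$, the facilities are $r,s,1,2,3$, and the customers are $k_0,\dots,k_3$. The edges, for $p=1,2,3$, are:

| Edge | $\{r,a_p\}$ | $\{a_p,s\}$ | $\{s,t\}$ | $\{a_p,p\}$ | $\{t,p\}$ | $\{s,k_0\}$ | $\{p,k_p\}$ | $\{s,k_p\}$ |
|---|---|---|---|---|---|---|---|---|
| Cost | 1 | 2 | 2 | 4 | 4 | 0 | 0 | 5 |

**Example 4.** This is Example 3 without the three edges of cost $5$.

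**Lemma 1.** *The LP values satisfy the following.*

*a) In Example 1, $\upsilon(MTZ)=0$, $\upsilon(SCF_F)\ge\frac1m$, $\upsilon(CF_F)\le\frac1m$ and $\upsilon(SCF_R)\ge1$.*

*b) In Example 2, the values of $SCF_R$, $SCF_R^+$, $SCF_F$, $MTZ$ are $\frac23,\frac43,\frac32,2$.*

*c) In Example 3, $\upsilon(CF_R)\le\frac{50}3<17\le\upsilon(CF_F)$.*

*d) In Example 4, $\upsilon(MCF_R)\le\frac{33}2<17\le\upsilon(CF_R)$.*

*Proof.* a) In $SCF_F$ and $SCF_R$, at least one unit of flow crosses the arc $r1$, whose capacity is $m\,x_{r1}$ and $x_{r1}$, respectively. This gives the lower bounds.

For the upper bounds put $z_i=x_{ik}=1/m$ for $i=1,\dots,m$. For $MTZ$, put $x=1/m$ on one orientation of the cycle and $u=0$. For $CF_F$, put $x=1/m$ on the path $r,1,\dots,m$, route each $g^i$ along this path, and take $\bar g=\min(g^i,g^j)$.

b) In the order listed, the four models force $(x_{r1},z_1)$ to be at least $(\frac13,\frac13)$, $(\frac13,1)$, $(\frac12,1)$ and $(1,1)$. For $MTZ$ this follows from (7) for the arc $1k_1$. Each bound is attained with $x_{1k_1}=z_1$ and $x_{r2}=x_{2k_2}=x_{2k_3}=z_2=1$, using levels $u_1=u_2=1$ for $MTZ$.

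c) *Upper bound.* For $p=1,2,3$ put $x=\frac13$ on the arcs $ra_p$, $a_ps$, $st$, $a_pp$, $tp$ and $sk_p$. Put $x_{pk_p}=z_p=\frac23$ and $x_{sk_0}=z_s=1$. The cost is $1+2+\frac23+4+4+5=\frac{50}3$.

Customer $k_0$ receives $\frac13$ along each of the three paths $r,a_p,s,k_0$. For $\{p,q,j\}=\{1,2,3\}$ with $q<j$, customer $k_p$ receives $\frac13$ along each of

$$r,a_p,p,k_p;\qquad r,a_q,s,k_p;\qquad r,a_j,s,t,p,k_p.$$

Each of the four flows is at most $x$. As the common flow of two of them take their minimum. On the core it equals $\frac13$ on the following arcs and zero elsewhere:

- for $k_0$ and $k_p$: the three arcs leaving $r$ and the two arcs $a_is$ with $i\ne p$;
- for two customers among $k_1,k_2,k_3$: the three arcs leaving $r$, the arc $a_is$ for the third index $i$, and $st$.

In both cases one unit leaves $r$, and no other node emits more than it receives. Hence (6) holds.

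*Lower bound.* Take any solution of $CF_F$. Let $X=x_{st}+\sum_p x_{sa_p}$ be the core capacity leaving $s$, and let $m_{pj}=g^p_{a_js}$.

For distinct $p,q\in\{1,2,3\}$, the vector $\varphi=g^p+g^q-\bar g$ satisfies $\max(g^p,g^q)\le\varphi\le x$ and $\partial\varphi(s)\le0$, by (6). Therefore

$$\sum_j\max(m_{pj},m_{qj})\le X.$$

The pairs $\{1,2\}$ and $\{2,3\}$ give

$$m_{21}+m_{12}+m_{13}\le X,\qquad m_{31}+m_{32}+m_{23}\le X.$$

The flow $g^p$ brings at least $z_p$ into the set $\{a_p,s,t,p\}$, so

$$z_p\le x_{ra_p}+\sum_{j\ne p}(m_{pj}+x_{jt}).$$

Put $Z=z_1+z_2+z_3$. Summing over $p$ gives the first of the following inequalities:

$$\begin{aligned}
Z&\le\textstyle\sum_p x_{ra_p}+2x_{st}+2\sum_p(x_{sa_p}+x_{pt}),\\
1&\le\textstyle\sum_p(x_{a_ps}+x_{pt}),\\
Z&\le\textstyle\sum_p(x_{a_pp}+x_{tp}),\\
3-Z&\le\textstyle\sum_p x_{sk_p}.
\end{aligned}$$

The second holds because $k_0$ forces $z_s=1$ and $g^s$ must enter $\{s,t\}$. The third holds because $g^p$ must enter $p$. The fourth follows from (1) and (2).

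Add the four inequalities with multipliers $1,2,4,5$. The left side becomes $17$. On the right, the coefficient of every arc is at most its cost.

d) Each customer now has only one facility. A solution of $CF_R$ therefore has $z_s=z_1=z_2=z_3=1$ and satisfies (2). The core parts of its flows make it a solution of $CF_F$ for Example 3, so it costs at least $17$.

For $MCF_R$, set all $z$ and all assignment variables to $1$. Put $x=\frac13$ on the arcs $a_ps$, and $x=\frac12$ on $ra_p$, $st$, $a_pp$ and $tp$. The cost is $2+\frac32+1+6+6=\frac{33}2$. Serve $k_0$ as before. Serve $k_p$ with $\frac12$ along $r,a_p,p,k_p$ and with $\frac14$ along each of the two paths $r,a_j,s,t,p,k_p$ with $j\ne p$. □

We turn to the relations that hold on every instance. The only external result we need is the following form of the max-flow min-cut theorem.

**Supply–demand theorem** (Gale [3]). *Let a digraph have capacities $x\ge0$ and node demands $\beta$ summing to zero. There is a vector $g$ with $0\le g\le x$ and $\partial g=\beta$ if and only if $\beta(U)\le x(\delta^-(U))$ for every node set $U$.*

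If $\beta_v\ge0$ for all $v\ne r$, the condition is automatic for sets containing $r$.

**Lemma 2.** *$MCF_F\equiv CUT_F$ and $MCF_R\equiv CUT_R$.*

*Proof.* For the single demand $z_i$ at $i$, Gale's condition is (4). This proves the first claim.

For the demands $x_{ik}$ at the nodes $i\in F'$, Gale's condition is (5). Under (2), a core flow meeting these demands is precisely the core part of a unit flow $h^k\le x$ to $k$. Thus $CUT_R$ is $MCF_R$ together with (2). In any solution of $MCF_R$ we can enforce (2) by lowering each $x_{ik}$ to $h^k_{ik}$. □

**Lemma 3.** *The following relations hold:*

*a) $SCF_F\preceq CUT_F\preceq CF_F$;*

*b) $SCF_R\preceq SCF_R^+\preceq CUT_R\preceq CF_R$;*

*c) $CUT_F\preceq CUT_R$.*

*Proof.* A solution of $CUT_F$ or $CUT_R$ supports the flows found in Lemma 2. Their sum is a flow for $SCF_F$ or $SCF_R^+$, respectively. The other relations in a) and b) follow by dropping constraints and applying Lemma 2.

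For c), lower $z_i$ to $\max_kx_{ik}$ for every $i\in F'$. Then (5) implies (4). □

Both sub-tour models are handled by the next lemma.

**Lemma 4.** *Every solution of $CUT_F$ can be lowered on the core arcs to a solution with*

$$d(r)=0,\qquad d(v)\le\min\{1,d(U)\}\quad\text{for all cut sets }U\text{ and all }v\in U.\tag{10}$$

*Proof.* Among the solutions obtainable by such lowering, take one that minimizes $x(A_S)$. Then each core arc of positive value enters a *tight* cut set $T$, that is, one with $d(T)=z_i$ for some $i\in T\cap F$. In particular $d(r)=0$.

Fix $v\in S\setminus\{r\}$ with $d(v)>0$. Among the cut sets containing $v$ that minimize $d$, let $W$ be inclusion-minimal. Consider any arc $jv$ of positive value and a tight set $T$ that it enters. By (4) we have $d(T\cup W)\ge d(T)$, so (3) gives $d(T\cap W)\le d(W)$. The choice of $W$ forces $W\subseteq T$, and hence $j\notin W$.

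Thus every positive arc into $v$ enters $W$, and $d(v)\le d(W)\le d(T)\le1$. □

**Lemma 5.** *$GSEC\equiv CUT_F$.*

*Proof.* Take a solution of $CUT_F$ satisfying (10). Put $w_r=1$ and $w_v=d(v)$ for $v\ne r$. Then $w_i\ge z_i$ by (4). By (3) and (10), for $k\in U\subseteq S$,

$$x(A(U))=w(U)-d(U)\le w(U)-w_k\quad\text{if }r\notin U,$$

$$x(A(U))\le w(U)-1\le w(U)-w_k\quad\text{if }r\in U.$$

Also $x(A_S)=w(S)-1$. So (9) holds.

Conversely, take a solution of $GSEC$, and let $w'$ be $w$ with its root entry replaced by $0$. By (9), $x(A(U))\le w'(U)$ for all $U\subseteq S$, with equality for $U=S$. By (3), this is Gale's condition on the core for the demands $\beta_v=d(v)-w'_v$. Reverse the resulting flow $g\le x$ by setting

$$x'_{ij}=x_{ij}-g_{ij}+g_{ji}\qquad(ij\in A_S).$$

The vector $x'$ is nonnegative and has in-degrees $w'$. It has the same sums $x_{ij}+x_{ji}$ as $x$, so it has the same cost, and $x'\le1$ by (9). For a cut set $U$ and $i\in U\cap F$,

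$$x'(\delta^-(U))=w(U)-x(A(U))\ge w_i\ge z_i.\qquad\square$$

**Lemma 6.** *$MTZ\preceq CUT_F$.*

*Proof.* Take a solution of $CUT_F$ satisfying (10). If $k$ is a customer, (7) follows from $x_{jk}\le z_j\le d(j)$. If $k=r$, it follows from $x_{jr}=0$. Otherwise it is a rearrangement of

$$d(k)\le d(\{j,k\})=d(j)+d(k)-x_{jk}-x_{kj}.$$

It remains to find the levels. The first part of the proof of Lemma 5 shows that $x(A(U))\le|U|-1$ for nonempty $U\subseteq S$. For $ij\in A_S$ define a slack and a length,

$$\sigma_{ij}=1-x_{ij}-x_{ji}\ge0,\qquad \ell_{ij}=x_{ij}-x_{ji}-(n-1)\sigma_{ij}.$$

Then (8) reads $u_j\ge u_i+\ell_{ij}$.

We claim that $\ell(P)\le0$ whenever $P$ is a simple cycle or a simple path ending at $r$. This is immediate for a cycle with two arcs. In the other cases, every arc $e$ of $P$ satisfies $x_e\le\sigma(P)$:

- If $P$ is a cycle on a node set $U$ with $|U|\ge3$, then $\sigma(P)\ge|U|-x(A(U))\ge1$.
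- If $P$ is a path ending at $r$, its last arc has value $0$. Consecutive arcs $vi$, $ij$ satisfy $x_{vi}+x_{ji}\le d(i)\le1$, which means $x_{vi}\le x_{ij}+\sigma_{ij}$. Apply this backwards along the path.

The arcs of $P$ have distinct heads, and arcs into $r$ have value $0$. So $x(P)\le(n-1)\sigma(P)$, and the claim follows.

Let $u_v$ be the greatest length of a walk ending at $v$, the empty walk included. By the claim, this maximum is attained by a simple path, and $u_r=0$. By definition, $u\ge0$ and $u_j\ge u_i+\ell_{ij}$. □

### 4.1 The Steiner Arborescence Model

Give each facility $i$ a copy $i'$ and an arc $ii'$ with variable $z_i$. Replace each assignment arc $ik$ by $i'k$, keeping the variable $x_{ik}$. The model $SA$ requires a total value of at least $1$ on the arcs entering any node set that contains a customer and avoids $r$.

**Lemma 7.** *$SA\equiv MCF_R$.*

*Proof.* By Gale's theorem, $SA$ asks for a unit flow to each customer $k$ in the new graph. Such a flow has the same value on $ii'$ and on $i'k$. It is therefore the same thing as a unit flow $h^k\le x$ in the original graph with $h^k_{ik}\le z_i$ for all $i\in F$.

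By (1), every solution of $MCF_R$ provides such flows. Conversely, given such flows, lowering each $x_{ik}$ to $h^k_{ik}$ enforces (1). □

### 4.2 The Corrected Hierarchy

**Theorem 1.** *On rooted undirected ConFL instances with nonnegative costs, the LP values of the twelve models are related as follows.*

*a) $MCF_F\equiv CUT_F\equiv GSEC$ and $MCF_R\equiv CUT_R\equiv SA$.*

*b) The following relations are strict:*

$$SCF_F\prec CUT_F,\qquad MTZ\prec CUT_F,\qquad CUT_F\prec CF_F,\qquad CUT_F\prec CUT_R,$$

$$SCF_R\prec SCF_R^+\prec CUT_R\prec CF_R.$$

*c) Any two models not related by a), b) and transitivity are incomparable. Up to the equivalences in a), these pairs are:*

- *$MTZ$ with $SCF_F$;*
- *each of $SCF_R$, $SCF_R^+$ with each of $MTZ$, $SCF_F$, $CUT_F$, $CF_F$;*
- *$CF_F$ with each of $CUT_R$, $CF_R$.*

```
        CF_F                        CF_R
          ↑                           ↑
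MCF_F ≡ CUT_F ≡ GSEC   ──→   MCF_R ≡ CUT_R ≡ SA
    ↑           ↑                     ↑
  SCF_F        MTZ                  SCF_R+
                                      ↑
                                    SCF_R
```

Figure 1: The hierarchy. Arrows point to strictly stronger models.

*Proof.* Lemmas 2–7 give a), and give b) with $\preceq$ in place of $\prec$. It remains to find, whenever $N$ is not at or below $M$ in Figure 1, an instance with $\upsilon(M)<\upsilon(N)$. For each $M$ it suffices to treat the minimal such $N$. These are listed in Table 1. Each entry follows from Lemma 1 and the inequalities already proved. □

| $M$ | Minimal models $N$ not at or below $M$ |
|---|---|
| $MTZ$ | $SCF_F$, $SCF_R$ (Example 1) |
| $SCF_F$ | $SCF_R$ (Example 1), $MTZ$ (Example 2) |
| $CUT_F$ | $SCF_R$ (Example 1), $CF_F$ (Example 3) |
| $CF_F$ | $SCF_R$ (Example 1) |
| $SCF_R$ | $SCF_R^+$, $SCF_F$, $MTZ$ (Example 2) |
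| $SCF_R^+$ | $SCF_F$, $MTZ$ (Example 2) |
| $CUT_R$ | $CF_F$ (Example 3), $CF_R$ (Example 4) |
| $CF_R$ | $CF_F$ (Example 3) |

Table 1: Instances with $\upsilon(M)<\upsilon(N)$.

Theorem 1 differs from the hierarchy of [5] only in the pair $CF_F$, $CF_R$. The argument given there for this pair builds common flows using only the fact that each demand $z_i$ can be routed separately. It would thus apply to every solution of $MCF_F$ and give $MCF_F\equiv CF_F$, which Example 3 also refutes.

**Observation 1 (polytopes).** Let $P(M)$ be the projection of the feasible set of $M$ onto $(x,z)$. The steps above that change no variable prove

$$P(CF_F)\subsetneq P(MCF_F)=P(CUT_F)\subsetneq P(SCF_F),$$

$$P(CF_R)\subsetneq P(MCF_R),\qquad P(CUT_R)\subsetneq P(SCF_R^+)\subsetneq P(SCF_R),$$

where strictness means strictness on some instance. They also show that $P(CUT_R)$ is the part of $P(MCF_R)$ satisfying (2).

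The other relations in Lemmas 6–10 of [5] are false as literal statements about polytopes. In Example 1, start from the integer solution $r,1,k$.

- Setting $z_2=1$ gives a point feasible for $CUT_R$, $MCF_R$ and $CF_R$, but not for $MCF_F$ or $CF_F$.
- Setting all core arc variables to $1$ gives a point feasible for $CUT_F$, but not for $GSEC$ or $MTZ$.
- Setting all variables to $1$ gives a point feasible for $MCF_R$ and $SA$, but not for $CUT_R$ or $SCF_R^+$.

**Observation 2 (directed instances).** Symmetry was used only in the re-orientation in Lemma 5. All inequalities of Theorem 1 therefore hold on directed instances with nonnegative costs, except those bounding $\upsilon(GSEC)$ from below. This exception is necessary. Take $S=F=\{r,1\}$ with one customer, adjacent only to $1$, and let $c_{r1}=1$ while all other costs, including $c_{1r}$, are zero. Then $\upsilon(GSEC)=0$, whereas $CUT_F$, $SCF_F$ and $MTZ$ have value $1$.

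## 5 Conclusion

For rooted undirected instances with nonnegative costs, we have compared the LP values of every pair among the twelve models. The relations between flow and cut models follow from the supply–demand theorem, by adding flows or lowering variables. One lemma on minimal solutions places both sub-tour models. Three core graphs give all separations.

Requiring connectivity of customers rather than facilities strengthens the multi-commodity flow model, but this does not carry over to common flows. The hierarchy has two maximal models, $CF_F$ and $CF_R$, and no strongest one.
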